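# Convergence and Cost of the No-U-Turn Sampler for Separated Logistic Regression with Cauchy Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Under separation, the posterior of a logistic regression with independent Cauchy priors has polynomial tails. These tails often run along narrow ridges on which the curvature does not decay. Ghosh et al. (2018) observed that the No-U-Turn Sampler (NUTS) nevertheless mixed well in those of their examples that had posterior means. We analyze NUTS, with its leapfrog integrator and a fixed step size, under independent Student-$t$ priors, allowing the cap on the trajectory length to grow with the size of the coefficients.

For every data set, almost every choice of prior scales, and almost every step size below the usual stability limit, a nearly linear cap gives convergence faster than any polynomial from a warm start. Under Cauchy priors this is achieved at finite expected cost per iteration, even when posterior means do not exist. If every separating subset of the predictors separates completely, a linear cap gives a spectral gap for all prior scales and all step sizes below an explicit bound. In that setting, under Cauchy priors, NUTS can have both a spectral gap and finite expected cost if and only if no predictor is a solitary separator.

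## 1 Introduction

Maximum likelihood estimates in logistic regression fail to exist when a hyperplane separates the successes from the failures (Albert and Anderson 1984). A common Bayesian remedy is to give the coefficients independent Cauchy priors (Gelman et al. 2008). The posterior is then proper, but it inherits polynomial tails in the separating directions. Ghosh et al. (2018) proved that a coefficient has a posterior mean unless its predictor is a *solitary separator*, one that separates the data by itself. Karakuş and Eyüpoğlu (2026) have since determined all posterior tail indices.

Much less is known about computation with these posteriors. Ghosh et al. (2018) found their Pólya-Gamma Gibbs sampler to be extremely slow. The No-U-Turn Sampler of Hoffman and Gelman (2014), as implemented in Stan, performed far better, except in the example with a solitary separator. This raises two questions. Can NUTS be relied on under separation? And does the existence of posterior means have anything to do with the answer?

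The available theory does not settle either question. Livingstone et al. (2019) showed that Hamiltonian Monte Carlo with a fixed integration time is not geometrically ergodic for heavy tailed targets. They also showed, for exact dynamics in one dimension, that a state dependent integration time can restore geometric ergodicity, and we build on that idea. For NUTS with bounded tree depth, Durmus et al. (2023) and Gruffaz et al. (2026) proved geometric ergodicity under light tails, and the latter also gave negative results for heavy tails. Quantitative bounds appear in Bou-Rabee and Oberdörster (2024) and Balasubramanian (2026).

Other authors transform the parameter space (Johnson and Geyer 2012; Brešar and Mijatović 2026; Grazzi et al. 2026). The uniform ergodicity theorem of Grazzi et al. (2026) requires a density that is $O(|\beta|^{-p-1})$ in dimension $p$. Under independent Cauchy priors this fails as soon as at most half of the predictors suffice to separate the data.

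The main difficulty is that these posteriors do not become flat in their tails. Under quasicomplete separation, or when a proper subset of the predictors separates the data, part of the tail is a ridge of bounded width and infinite length. To travel a distance $R$ along a ridge, a trajectory must oscillate across it about $R$ times. It must do so without accumulating energy error and without triggering the U-turn rule. Local error bounds for the integrator cannot guarantee this, because the step size stays fixed as $R\to\infty$. We use the stability theory of symplectic maps instead. We then show that the ridges, which can meet in complicated ways, always provide enough routes back to the center of the distribution.

Our results concern NUTS with a cap on the trajectory length that may depend on position. Theorem 1 gives convergence faster than any polynomial, from a warm start, for every data set. It assumes a nearly linear cap, generic prior scales and a generic stable step size. Theorem 2 gives a spectral gap for a linear cap and an explicit range of step sizes, provided that no subset of predictors separates only quasicompletely. Theorem 3 shows that under Cauchy priors a solitary separator makes a spectral gap incompatible with finite expected cost.

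Section 2 reviews the model and the sampler and states the results. Section 3 discusses their scope. All proofs are in the Appendix.

## 2 Convergence of NUTS Under Cauchy Priors

### 2.1 A Brief Review of Separation

Let $\mathbf X$ be an $n\times p$ design matrix of any rank, with rows $\mathbf x_i^T$ and columns $\mathbf X_j$. Let $y_i\in\{0,1\}$ and put $z_i=(2y_i-1)\mathbf x_i$. The coefficients have independent Student-$t$ priors with $\nu>0$ degrees of freedom, location zero and scales $\sigma_j$, so $\nu=1$ is the Cauchy case. The posterior density is $\pi\propto e^{-U}$, where

$$
U(\beta)=\sum_{i=1}^n\log\big(1+e^{-z_i^T\beta}\big)+\sum_{j=1}^pW_j(\beta_j),\qquad W_j(t)=\frac{\nu+1}{2}\log\Big(1+\frac{t^2}{\nu\sigma_j^2}\Big).\tag{1}
$$

The gradient of $U$ is bounded, and the norm of its Hessian is at most

$$\Lambda=\|\mathbf X\|^2/4+\max_j(\nu+1)/(\nu\sigma_j^2).$$

Let $\mathcal K=\{\alpha:z_i^T\alpha\ge0\text{ for all }i\}$. For $S\subseteq\{1,\dots,p\}$, let $\mathbb R^S$ be the vectors supported on $S$, and put $\mathcal K_S=\mathcal K\cap\mathbb R^S$. The data are *separated* if $\mathcal K\ne\{0\}$. A vector $\alpha$ separates *completely* if $z_i^T\alpha>0$ for all $i$. The predictor $\mathbf X_j$ is a solitary separator if $\mathcal K_{\{j\}}\neq\{0\}$.

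### 2.2 A Brief Review of NUTS

Fix a step size $h>0$ and let $H(\beta,v)=U(\beta)+|v|^2/2$. The leapfrog map $\Phi(\beta,v)=(\beta^+,v^+)$ is

$$
\beta^+=\beta+hv-\tfrac{h^2}{2}\nabla U(\beta),\qquad v^+=v-\tfrac h2\{\nabla U(\beta)+\nabla U(\beta^+)\}.
$$

It is a symplectic bijection and hence preserves volume. An iteration from $\beta$ draws $v\sim \mathrm N(0,I_p)$ and considers the states $\xi(m)=(\beta(m),v(m))=\Phi^m(\beta,v)$, $m\in\mathbb Z$, with weights $e^{-H(\xi(m))}$.

A *cap* is a measurable function $M:\mathbb R^p\to[8,\infty)$. An integer interval $[a,b]$ with $a<b$ is *flagged* if it makes a U-turn,

$$\min\{v(a)^T(\beta(b)-\beta(a)),\ v(b)^T(\beta(b)-\beta(a))\}<0,$$

or if $b-a+1\ge M(\beta(m))$ for some $m\in[a,b]$. An interval of $2^k$ integers is *clean* if neither it nor any interval obtained from it by repeated halving is flagged.

Starting from $I_0=\{0\}$, the sampler forms $I_{k+1}$ by doubling $I_k$ to the left or right with equal probability. The *block* $B$ is the largest $I_k$ whose two halves are clean. The next state is drawn from $B$ by either of two rules (Betancourt 2017).

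- *Multinomial selection* draws in proportion to the weights.
- *Biased progressive selection* starts with the candidate $0$. At each doubling inside $B$, it replaces the candidate by a weighted draw from the new half with probability $\min(1,\text{new weight}/\text{old weight})$.

All our results hold for both rules. We write $P$ for the transition kernel, which is reversible with respect to $\pi$. A constant cap $M=2^k$ gives ordinary NUTS with maximum tree depth $k$. The choice $M\equiv\infty$ is also allowed whenever the block is almost surely finite.

The *cost* of an iteration is its number of leapfrog steps. Only clean intervals are doubled, so

$$\text{cost}<2M(\beta).\tag{2}$$

Expected cost refers to $\beta\sim\pi$. We measure convergence by

$$V_t=\sup_{|f|\le1}\operatorname{Var}_\pi(P^tf).$$

For a *warm start*, meaning an initial law $\mu_0$ with $d\mu_0/d\pi\in L^2(\pi)$, the Cauchy–Schwarz inequality gives $\|\mu_0P^t-\pi\|_{\rm TV}\le\|d\mu_0/d\pi\|_{L^2(\pi)}V_t^{1/2}$.

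### 2.3 Convergence for Arbitrary Data

Our first result covers complete separation, quasicomplete separation and rank deficient designs alike.

**Theorem 1.** *Let $\mathbf X$, $\mathbf y$ and $\nu>0$ be arbitrary. For Lebesgue almost every $(\sigma_1,\dots,\sigma_p)$, and all but countably many $h\in(0,2/\sqrt\Lambda)$, the following holds. If*

$$\liminf_{|\beta|\to\infty}\frac{\log M(\beta)}{\log|\beta|}\ge1,$$

*then $V_t=O(t^{-k})$ for every $k$.*

**Corollary 1.** *Let $\nu\ge1$, let the scales and step size be as in Theorem 1, and take $M(\beta)=8+|\beta|/\log^2(e+|\beta|)$. Then the expected cost is finite. Moreover, whenever $E(|f|^{2+\delta}\mid\mathbf y)<\infty$ for some $\delta>0$, averages of $f$ along the stationary chain obey a central limit theorem with finite asymptotic variance.*

Both are proved in Appendix D. In particular, posterior probabilities and predictive probabilities are estimated at the usual square root rate in the number of gradient evaluations, whether or not posterior means exist.

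**Remark 1.** The restriction on the scales only ensures that finitely many explicit functions, defined in Appendix B, have a nondegenerate local minimum. This can be checked for any given scales.

A toy example shows the geometry. Take an intercept and a 0/1 predictor, with only successes where the predictor is 1 and both responses where it is 0. Then $\mathcal K$ is the ray $\{\beta_1=0,\ \beta_2\ge0\}$. The posterior tail is concentrated in a strip of bounded width around this ray, and the curvature of $U$ across the strip does not tend to zero. Centering the predictor tilts the strip and removes the solitary separator, but it does not widen the strip.

### 2.4 Geometric Convergence and Solitary Separators

We say that $P$ has a *spectral gap* if its norm on the mean zero functions of $L^2(\pi)$ is less than one. This implies geometric convergence from every warm start, and a central limit theorem for every square integrable function (Kipnis and Varadhan 1986).

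**Definition 1.** The data satisfy *condition (C)* if, for every $S$, the cone $\mathcal K_S$ either equals $\{0\}$ or contains a completely separating vector.

**Remark 2.** Condition (C) holds if all square submatrices of $\mathbf X$ are nonsingular. Indeed, let $\alpha\in\mathcal K\setminus\{0\}$ have support $S$. Fewer than $|S|$ rows satisfy $z_i^T\alpha=0$, and their restrictions to $S$ are linearly independent. A small perturbation of $\alpha$ in $\mathbb R^S$ therefore separates completely. Thus (C) holds almost surely for an intercept together with covariates that have a joint density, for all $n$ and $p$. It also holds for both simulated data sets of Ghosh et al. (2018).

**Theorem 2.** *Assume condition (C), and let $h<\sqrt{2\nu/(\nu+1)}\,\min_j\sigma_j$.*

1. *If $\liminf_{|\beta|\to\infty}M(\beta)/|\beta|>0$, then $P$ has a spectral gap.*
2. *If the data are separated and $M(\beta)=o(|\beta|)$, then $P$ has no spectral gap.*

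The bound on $h$ does not involve the data. For the default priors of Gelman et al. (2008) it reads $h<2.5$. The proof, in Appendix E, also gives a bound for NUTS with an ordinary constant cap.

**Corollary 2.** *Under condition (C) and the step size bound of Theorem 2, there are $C,c>0$ such that $V_t\le C(e^{-ct}+M^{-\nu})$ for all $t$ and all constant caps $M$.*

Thus accuracy $\epsilon$ from a warm start requires only a maximum tree depth and a number of iterations of order $\log(1/\epsilon)$.

Solitary separators play no part in Theorems 1 and 2. They matter once cost is counted.

**Theorem 3.** *Let $\nu=1$, let $h>0$ and the scales be arbitrary, and suppose that $\mathbf X_j$ is a solitary separator.*

1. *Every cap for which $P$ has a spectral gap has infinite expected cost.*
2. *For every bounded cap and every $b\in\mathbb R$, averages of $\mathbf 1\{\beta_j>b\}$ along the stationary chain have infinite asymptotic variance.*

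**Corollary 3.** *Under independent Cauchy priors, condition (C) and $h<\min_j\sigma_j$, the following are equivalent:*

1. *there is no solitary separator;*
2. *all posterior means exist;*
3. *some cap gives NUTS both a spectral gap and finite expected cost.*

*When they hold, $M(\beta)=8+|\beta|$ is such a cap.*

These two results are proved in Appendix F.

## 3 Discussion

The solitary separator was introduced to decide whether a posterior mean exists. Corollary 3 shows that under condition (C) it also decides whether NUTS can converge geometrically at finite expected cost. When a solitary separator is present, a fixed maximum tree depth leaves even some posterior probabilities without a finite asymptotic variance. For generic scales and stable step sizes, the growing cap of Corollary 1 repairs this with no change to the prior. Whether heavy posterior tails are scientifically reasonable is a separate question.

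Our constants depend on the data, and we make no claim about their growth with $n$ or $p$. We treat a fixed step size and do not model warm-up adaptation or Stan's check for divergent transitions. A diagonal mass matrix amounts to rescaling the predictors and the prior scales. The proofs use the U-turn rule only through the fact that it accepts nearly straight trajectories, so they also cover versions based on sums of momenta.

We do not know whether a spectral gap holds in general without condition (C). The probit link, whose log likelihood has an unbounded gradient, also remains to be studied.

## Appendix: Proofs

Appendix A converts straight trajectories into inequalities for $P$. Appendix B shows that such trajectories exist along every ridge, and Appendix C combines the two. Appendices D to F prove the theorems.

Throughout, $f$ is bounded and measurable, $\mathbb B(x,r)$ is an open ball, and

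$$\mathcal E(f)=\|f\|_{L^2(\pi)}^2-\|Pf\|_{L^2(\pi)}^2 .$$

This quantity is unchanged when a constant is added to $f$. Constants implied by $\lesssim$ and $\asymp$ may depend on the data, the prior, $h$ and fixed auxiliary constants, but not on $f$ or on the point considered. In Appendices A to D and in the proof of Theorem 2(1), they depend on the cap only through its assumed lower bound.

Since $\nabla U$ is bounded, $\pi$ changes by bounded factors over bounded distances. With $\varpi(\beta)=\prod_j(1+|\beta_j|)^{-\nu-1}$, we have $\pi\lesssim\varpi$ everywhere and $\pi\asymp\varpi$ on $\mathcal K$. In particular $\pi(|\beta|>R)\lesssim R^{-\nu}$.

### A. A Comparison Inequality for NUTS

Let $N\ge4$ be a power of two. Call a state $\xi$ *$N$-straight with tolerance $\Delta$* if the states $\xi(m)$, $|m|\le N$, have the following properties:

- for some $a\ne0$, all momenta $v(m)$ and all increments $\{\beta(m+1)-\beta(m)\}/h$ between these states are within $|a|/2$ of $a$;
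- $|H(\xi(m))-H(\xi)|\le\Delta$;
- $M(\beta(m))>N$.

Vectors within $|a|/2$ of $a$ have positive inner products with each other. Hence every interval of $N$ integers containing $0$ is then clean.

**Lemma 1.** *For each $\Delta$ there is $\gamma\ge0$ with $\int\gamma e^{-H}\lesssim\mathcal E(f)$ such that, for all $N$ and almost all $N$-straight $\xi$ with tolerance $\Delta$,*

$$\{f(\beta(0))-f(\beta(N/4))\}^2\le\gamma(\xi(0))+\gamma(\xi(N/4)).$$

*Proof.* The coin flips define a random dyadic grid on $\mathbb Z$ whose law is translation invariant. The block is the largest grid interval containing $0$ whose halves are clean, and every index in it would select the same block. As $\Phi$ preserves volume, it follows that at stationarity the current state, given the states in the block, is distributed in proportion to their weights. This is the usual symmetry of NUTS (see Durmus et al. 2023).

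Give $B$ the inner product defined by the normalized weights, and let $Q_B$ be the selection kernel. For each grid interval $I\subseteq B$ with $|I|\ge2$, let $\psi_I$ be the normalized mean zero function that vanishes off $I$ and is constant on each half of $I$. These functions and the constant form an orthonormal basis. Let $r_I\le1$ be the weight of the lighter half of $I$ divided by that of the heavier half. We claim that

$$Q_B\psi_I=\lambda_I\psi_I,\qquad|\lambda_I|\le1-r_{I'}\quad\text{for all grid intervals }I'\text{ with }I\subsetneq I'\subseteq B.\tag{3}$$

For multinomial selection, $\lambda_I=0$. For biased progressive selection, let $B_1$ be the heavier half of $B$ and $B_2$ the lighter. From $B_2$, the kernel makes a weighted draw from $B_1$. From $B_1$, it makes a weighted draw from $B_2$ with probability $r_B$ and otherwise applies $Q_{B_1}$. Therefore $Q_B\psi_B=-r_B\psi_B$. Also $Q_B\psi_I=0$ for $I\subseteq B_2$, and $Q_B\psi_I=(1-r_B)Q_{B_1}\psi_I$ for $I\subseteq B_1$. Induction gives (3).

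Put $\eta=e^{-2\Delta}$ and $F_m=f(\beta(m))$. In each block, let $g$ be the projection of $F$ onto the span of those $\psi_I$ with $|\lambda_I|\le1-\eta$. Then $\eta\|g\|^2\le\|F\|^2-\|Q_BF\|^2$. Define $\gamma(\xi)=4E(g_0^2)$, the expectation being over the grid. By the first paragraph and Jensen's inequality, the stationary mean of $\gamma$ is at most $4\mathcal E(f)/\eta$.

Now let $\xi$ be $N$-straight. The grid interval $I$ of length $N$ containing $0$ is clean, so $I\subseteq B$, and $r_I\ge\eta$. By (3), $F-g$ is constant on each half of $I$. With probability $1/2$, the indices $0$ and $N/4$ lie in the same half, and then $F_0-F_{N/4}=g_0-g_{N/4}$. Squaring and averaging over the grid proves the lemma. ∎

**Lemma 2.** *For every $A$,*

$$\iint_{|\beta-\beta'|\le A}\{f(\beta)-f(\beta')\}^2\pi(\beta)\,d\beta\,d\beta'\lesssim\mathcal E(f).$$

*Proof.* Since $\nabla U$ is bounded, there is $a_0$ such that, for any $a_1$, all states with $a_0\le|v|\le a_1$ are 4-straight with a common tolerance. The map $v\mapsto\beta(1)$ is affine. Integrating Lemma 1 therefore gives the bound for pairs with $a_2\le|\beta-\beta'|\le a_3$, where $a_2$ is fixed and $a_3$ is arbitrary. For closer pairs, pass through a third point at distance between $a_2+A$ and $a_2+A+1$ from $\beta$, and average over that point. ∎

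Let $u(x)$ be the average of $f$ over $\mathbb B(x,1)\subset\mathbb R^p$. Subtracting a constant from $f$, we assume that $u(0)=0$. Put

$$\Gamma_A(x)=\iint_{\mathbb B(x,A+1)^2}\{f(\beta)-f(\beta')\}^2\,d\beta\,d\beta'.$$

Jensen's inequality, Fubini's theorem and Lemma 2 give, for every linear subspace $L$ with its own Lebesgue measure,

$$\{u(x)-u(x')\}^2\lesssim\Gamma_A(x)\ \text{ if }|x-x'|\le A,\qquad\int_L\Gamma_A\,\pi\lesssim\mathcal E(f).\tag{4}$$

They also give

$$\operatorname{Var}_\pi(f)\lesssim\mathcal E(f)+\int_{\mathbb R^p}u^2\pi.\tag{5}$$

### B. Stability of Leapfrog Trajectories Along Ridges

A *ridge* is a nonzero subspace $L=\operatorname{span}\mathcal K_S$. There are finitely many, and they do not depend on the prior. We may take $S$ to be the set of coordinates that do not vanish identically on $L$.

Write $U=U_0+U_1$, where $U_0$ collects the terms of (1) with $z_i\perp L$ or $j\notin S$. Then $U_0$ is invariant under translation by $L$, and we regard it as a function on $L^\perp$. For $x\in L$, define

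$$\rho(x)=\max\Big[1,\ \min\big(\{z_i^Tx:z_i\not\perp L\}\cup\{|x_j|:j\in S\}\big)\Big].$$

This function is Lipschitz. For a small fixed $\delta\in(0,1)$, it changes by at most a factor of two on $L\cap\mathbb B(x,\delta\rho(x))$, and

$$|\nabla U_1(\beta)|\lesssim\rho(x)^{-1},\qquad\|\nabla^2U_1(\beta)\|\lesssim\rho(x)^{-2}\qquad\text{for }\beta\in\mathbb R^p,\ |\beta-x|\le\delta\rho(x).\tag{6}$$

The function $U_0$ attains its minimum. To see this, take $w$ in the relative interior of $\mathcal K_S$, so that $z_i^Tw>0$ whenever $z_i\not\perp L$. Suppose that $q\in L^\perp$ has $q_j=0$ for $j\notin S$ and $z_i^Tq\ge0$ for all $z_i\perp L$. Then $w+tq\in\mathcal K_S$ for small $t>0$, which forces $q=0$. It follows that $U_0\to\infty$ at infinity in $L^\perp$. It also follows that the linear forms appearing in $U_0$ have no common nonzero root in $L^\perp$.

Let $q^*$ be a minimizer. (Any nondegenerate local minimizer would serve equally well.) Decompose a state as $\beta=x+q$ and $v=v_\parallel+v_\perp$ along $L\oplus L^\perp$, and put $\zeta=(q-q^*,v_\perp)$. Let $\Phi_0$ be the leapfrog map of $U_0$ in the variable $\zeta$. It fixes the origin.

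We treat two settings together.

- *Setting I* is that of Theorem 1, with any fixed $\varepsilon\in(0,1)$. The exceptional scales and step sizes are identified below and do not depend on $\varepsilon$.
- *Setting II* is that of Theorem 2(1), with $\varepsilon=0$.

**Lemma 3.** *In either setting, let $\delta_1>0$ be sufficiently small, and let $x_0\in L$ have $\rho=\rho(x_0)$ sufficiently large. Suppose that*

$$|x(0)-x_0|\le\delta\rho/4,\qquad1\le|v_\parallel(0)|\le5,\qquad|\zeta(0)|\le\delta_1\rho^{-\varepsilon/4}.$$

*Then, for $|m|\le\delta_1\rho^{1-\varepsilon}$,*

$$|\beta(m)-x_0|\le\delta\rho/2,\qquad|v_\parallel(m)-v_\parallel(0)|=O(\delta_1),\qquad|\zeta(m)|\le\min(1,h)/8.$$

*Consequently the state is $N$-straight for every power of two $4\le N\le\delta_1\rho^{1-\varepsilon}$, with a tolerance that does not depend on $x_0$.*

*Proof.* We use induction on $|m|$. While the three bounds hold, (6) shows that $v_\parallel$ changes by $O(1/\rho)$ per step. Its total change is then $O(\delta_1)$, and the total displacement is $O(\delta_1\rho)$. So only the bound on $\zeta$ needs proof, and we may assume $L\ne\mathbb R^p$.

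*Setting I.* We first show that $q^*$ is nondegenerate for almost every $\sigma$. Suppose that $a\in L^\perp$ is orthogonal to the range of the derivative of $(q,\sigma)\mapsto\nabla U_0(q)$ at some point. Differentiating in $\sigma_j$ shows that $a_j=0$ whenever $j\notin S$ and $q_j\ne0$. Hence, with positive numbers $c_i$,

$$0=a^T\nabla^2U_0(q)a=\sum_{z_i\perp L}c_i(z_i^Ta)^2+\sum_{j\notin S,\ q_j=0}W_j''(0)a_j^2 .$$

All the linear forms in $U_0$ thus vanish at $a$, so $a=0$. The map is therefore a submersion. By the parametric form of Sard's theorem, all critical points of $U_0$ are nondegenerate for almost every $\sigma$.

Fix such a $\sigma$. Let $\omega_1^2,\dots,\omega_s^2\in(0,\Lambda]$ be the distinct eigenvalues of $\nabla^2U_0(q^*)$. In suitable linear symplectic coordinates, the derivative of $\Phi_0$ at the origin is an orthogonal map $\mathcal R$. It rotates each position-momentum plane through one of the angles $\theta_a=2\arcsin(h\omega_a/2)$.

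For integers $k_a$ not all zero, $\sum_ak_a\theta_a$ is a nonconstant analytic function of $h$. Indeed, its odd Taylor coefficients are nonzero multiples of the sums $\sum_ak_a\omega_a^{2m+1}$, which cannot all vanish. So, outside a countable set of $h$, the numbers $\theta_1,\dots,\theta_s,2\pi$ are rationally independent. By Kronecker's theorem, the closure of the powers of $\mathcal R$ then contains the Hamiltonian flow of $|\zeta|^2$.

We now use the Birkhoff normal form. For each $k\ge2$ there are local symplectic coordinates in which

$$\Phi_0=\mathcal R\circ\varphi_Z+O(|\zeta|^k),$$

where $\varphi_Z$ is the time-one flow of a polynomial Hamiltonian $Z=O(|\zeta|^3)$ with $Z\circ\mathcal R=Z$. Repeated eigenvalues cause no difficulty, as the following induction shows. By symplecticity, the degree $k$ term of $(\mathcal R\varphi_Z)^{-1}\Phi_0$ is the Hamiltonian vector field of a homogeneous polynomial $F$. Composition with $\mathcal R$ acts orthogonally on such polynomials, so $F=F_0+(F_1\circ\mathcal R-F_1)$ with $F_0$ invariant. Conjugation by $\varphi_{F_1}$ removes the second part, and $F_0$ is added to $Z$.

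The polynomial $Z$ is invariant under the flow of $|\zeta|^2$, so $\varphi_Z$ preserves $|\zeta|^2$. In the original coordinates we obtain a smooth function $Y\asymp|\zeta|^2$ near the origin with

$$|Y\circ\Phi_0^{\pm1}-Y|\lesssim|\zeta|^k.$$

Take $k\ge4/\varepsilon$. By (6), $\zeta(m\pm1)=\Phi_0^{\pm1}\zeta(m)+O(1/\rho)$. While $|\zeta|\le\rho^{-\varepsilon/4}$, the function $Y$ therefore changes by $O(1/\rho)$ per step. Hence $|\zeta(m)|^2\lesssim\delta_1^2\rho^{-\varepsilon/2}+\delta_1\rho^{-\varepsilon}$. For small $\delta_1$, the bound $|\zeta|\le\rho^{-\varepsilon/4}$ persists.

*Setting II.* By (C), we have $L=\mathbb R^S$, $U_0=\sum_{j\notin S}W_j$ and $q^*=0$. Thus $\Phi_0$ is a product of planar maps. We use Moser's stability theorem (Moser 1962; Siegel and Moser 1971). It concerns a fixed point of an analytic area preserving planar map with multipliers $e^{\pm i\theta}$. If $e^{ik\theta}\ne1$ for $1\le k\le4$ and the first Birkhoff coefficient is nonzero, then the fixed point has arbitrarily small invariant neighborhoods.

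In terms of consecutive positions, each factor of $\Phi_0$ is the recurrence

$$q_{m+1}+q_{m-1}=2q_m-h^2W_j'(q_m)=2\cos\theta\,q_m+c\,q_m^3+O(q_m^5),$$

where $c>0$ and $2\cos\theta=2-h^2(\nu+1)/(\nu\sigma_j^2)$. The bound on $h$ gives $0<\theta<\pi/2$. Put $\chi_m=q_m-e^{-i\theta}q_{m-1}$. Then

$$\chi_{m+1}=e^{i\theta}\chi_m+c\,\{\operatorname{Im}(e^{i\theta}\chi_m)/\sin\theta\}^3+O(|\chi_m|^5).$$

There are no quadratic terms, and the coefficient of $e^{i\theta}\chi|\chi|^2$ is $-3ic/(8\sin^3\theta)\neq0$. So Moser's theorem applies, and $\Phi_0^m\zeta(0)$ is uniformly small over $m\in\mathbb Z$ when $\delta_1$ is small.

The component of $\nabla U_1$ in $L^\perp$ comes only from the likelihood, so it is $O(e^{-c'\rho})$ for some $c'>0$. Let $\ell\ge2$ be a Lipschitz constant for $\Phi_0^{\pm1}$. Then $|\zeta(m)-\Phi_0^m\zeta(0)|\lesssim\ell^{|m|}e^{-c'\rho}$. This is negligible for $|m|\le\delta_1\rho$ once $\delta_1\log\ell<c'/2$.

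Finally, straightness holds in both settings with $a=v_\parallel(0)$. The changes in $U_0$ and in the kinetic energy are bounded, and so is the change in $U_1$, by (6). Also $|\beta(m)|\gtrsim\rho$, so $M(\beta(m))>N$ for small $\delta_1$. ∎

### C. Two Inequalities for the Posterior Tails

Say that $x\in L$ is *$A$-linked* to $x'\in L$ if $|x-x'|\le A\rho(x)$ and $\rho\ge\rho(x)/A$ on the segment between them. By (6) and the Lipschitz property, $\rho$ and $\pi$ then vary by bounded factors along that segment.

**Lemma 4.** *Let $L$ be a ridge and fix $A$. Let $\varepsilon>0$ be arbitrary in Setting I, and let $\varepsilon=0$ in Setting II. There is $G\ge0$ on $L$ with $\int_LG\pi\lesssim\mathcal E(f)$ such that*

$$\{u(x)-u(x')\}^2\le\rho(x)^\varepsilon\{G(x)+G(x')\}\qquad\text{whenever }x\text{ is }A\text{-linked to }x'.$$

*Proof.* It suffices to prove this with $(2p+2)\varepsilon$ in place of $\varepsilon$. Let $d=\dim L$. Balls in this proof lie in $L$. With $\gamma$ from Lemma 1, put

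$$\tilde\gamma(\xi)=\gamma(\xi)+\{f(\beta)-u(x)\}^2+\Gamma_1(x),\qquad G_0(x)=\int_{|v_\parallel|\le6,\ |\zeta|\le1}\tilde\gamma\,dv_\parallel\,d\zeta .$$

Lemmas 1 and 2 and (4) give $\int_LG_0\pi\lesssim\mathcal E(f)$.

*A local inequality.* Let $\rho=\rho(x_0)$ be large. Let $N$ be the largest power of two not exceeding $\delta_1\rho^{1-\varepsilon}$, and put $\tau=hN/4$. We take $\delta_1$ so small that $7\tau\le\delta\rho/4$. Write $D=\mathbb B(x_0,\tau/2)$, and let $u_D$ be the average of $u$ over $D$. We claim that

$$\int_D(u-u_D)^2\lesssim\rho^{p\varepsilon}\int_{\mathbb B(x_0,7\tau)}G_0.\tag{7}$$

Consider the states of Lemma 3 with $x=x(0)\in D$. Let $x^\flat=x^\flat(x,v_\parallel)$ be the position after $N/4$ leapfrog steps on $L$ for the potential $U_1|_L$. Let $e(m)$ be the difference between this reduced trajectory and $x(m)$. Since $q(m)$ is bounded, (6) shows that the second differences of $e$ are $O(\rho^{-2}(1+|e(m)|))$. Also $e(0)=0$ and $e(1)=O(\rho^{-2})$. Hence $\max|e|\lesssim\delta_1^2(1+\max|e|)$, so $|x^\flat-x(N/4)|\le1$ for small $\delta_1$. Lemma 1 and (4) now give

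$$\{u(x)-u(x^\flat)\}^2\lesssim\tilde\gamma(\xi(0))+\tilde\gamma(\xi(N/4)).$$

The same second difference argument gives $x^\flat=x+\tau\{v_\parallel+O(\delta_1)\}$ and $\|\partial x^\flat/\partial v_\parallel\|\le2\tau$. By Brouwer's theorem, as $v_\parallel$ ranges over $1\le|v_\parallel|\le5$, the point $x^\flat$ covers the shell $2\tau\le|x'-x|\le4\tau$.

Integrate the last display over the states considered. The allowed values of $\zeta(0)$ have volume $\gtrsim\rho^{-p\varepsilon}$, and $\Phi$ preserves volume. Therefore

$$\tau^{-d}\int_D\int_{2\tau\le|x'-x|\le4\tau}\{u(x)-u(x')\}^2\,dx'\,dx\lesssim\rho^{p\varepsilon}\int_{\mathbb B(x_0,7\tau)}G_0.$$

All these shells contain the common shell $5\tau/2\le|x'-x_0|\le7\tau/2$, and (7) follows. When $\rho(x_0)$ is not large, set $\tau=\delta/28$. Then (7) follows directly from (4). In all cases $\tau\asymp\rho^{1-\varepsilon}$.

*Chaining.* Take a maximal disjoint family of balls whose radii are a small fixed multiple of $\tau$ at their centers $x_k$. Since $\tau$ varies by bounded factors locally, the balls $\mathbb B(x_k,\tau_k/4)$ cover $L$, and the balls $\mathbb B(x_k,7\tau_k)$ have bounded overlap. Put $D_k=\mathbb B(x_k,\tau_k/2)$ and

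$$G_1(x)=\sum_k\rho(x_k)^{-p\varepsilon}\{u(x)-u_{D_k}\}^2\mathbf 1_{D_k}(x),\qquad G_2(x)=\rho(x)^{-d}\int_{\mathcal V(x)}G_0 .$$

Here $\mathcal V(x)$ is the set of $x''\in L$ with $|x''-x|\le C\rho(x)$, $\rho(x'')\ge\rho(x)/C$ and $\pi(x'')\ge\pi(x)/C$, for a large constant $C=C(A)$. By (7) and Fubini's theorem, $\int_L(G_1+G_2)\pi\lesssim\int_LG_0\pi$.

The segment between linked points is covered by a chain of $O(\rho(x)^\varepsilon)$ successively intersecting balls $\mathbb B(x_k,\tau_k/4)$. Successive balls $D_k$ in the chain share a fixed fraction of their volume. By (7), their averages differ in square by $O(\rho(x)^{2p\varepsilon}G_2(x))$. Summing along the chain gives

$$\{u(x)-u(x')\}^2\lesssim\rho(x)^{(2p+2)\varepsilon}\{G_1(x)+G_1(x')+G_2(x)\}.\qquad∎$$

**Lemma 5.** *There is $A_0$ such that, for every $S$,*

$$\int_{\mathbb R^S}u^2\pi\lesssim\mathcal E(f)+\int_{\{x\in\mathbb R^S:\ \operatorname{dist}(x,\mathcal K_S)\le A_0\}}u^2\pi .$$

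*Proof.* The log likelihood is concave and is at least $-n\log2$ on $\mathcal K_S$. The error bound of Hoffman (1952) states that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. Hence on $\mathbb R^S\setminus\mathcal K_S$ the log likelihood is at most $\min_iz_i^Tx\le-c\operatorname{dist}(x,\mathcal K_S)$.

Let $\lambda\ge1$ and $A_0\ge\max(\lambda,2n\log2/c)$. If $\operatorname{dist}(x,\mathcal K_S)>A_0$, move a distance $\lambda$ from $x$ toward the nearest point of $\mathcal K_S$. By concavity, the log likelihood rises by at least $c\lambda/2$. So every $x'\in\mathbb R^S$ within unit distance of the new point satisfies

$$\pi(x)\le C\lambda^{p(\nu+1)}e^{-c\lambda/2}\pi(x'),\qquad u(x)^2\le2u(x')^2+C\,\Gamma_{\lambda+1}(x).$$

Average over $x'$ and integrate over $x$. Each $x'$ arises only from points within distance $\lambda+1$. The integral over the distant region is therefore at most

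$$C\lambda^{p(\nu+2)}e^{-c\lambda/2}\int_{\mathbb R^S}u^2\pi+C_\lambda\mathcal E(f).$$

The integral on the right is finite, so it can be absorbed once $\lambda$ is large. ∎

### D. Proof of Theorem 1 and Corollary 1

We prove a weak Poincaré inequality in the sense of Röckner and Wang (2001) and Andrieu et al. (2022). For every $\varepsilon>0$ and all $R\ge2$,

$$\operatorname{Var}_\pi(f)\lesssim R^{2\varepsilon}\mathcal E(f)+R^{-\nu}\operatorname{osc}(f)^2,\tag{8}$$

where $\operatorname{osc}(f)=\sup f-\inf f$. Karakuş and Eyüpoğlu (2026) use a decomposition into simplicial cones, and the exponents $\kappa_L$ below, to compute posterior mass. Here the exponents tell us along which ridge that mass can be moved.

*Reduction to boxes.* A *frame* is a list $g_1,\dots,g_k$ of linearly independent vectors of $\mathcal K$ that lie in one closed orthant. Write $b(t)=\sum_at_ag_a$. Apply Carathéodory's theorem to the intersection of $\mathcal K$ with each orthant. This gives finitely many frames such that every point of $\mathcal K$ equals some $b(t)$ with $t_1\ge\dots\ge t_k\ge0$.

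Adding to $t$ any $s$ with $2\ge s_1\ge\dots\ge s_k\ge1$ moves $b(t)$ a bounded distance. Averaging over $s$ and using (4), (5) and Lemma 5, we obtain

$$\operatorname{Var}_\pi(f)\lesssim\mathcal E(f)+R^{-\nu}\operatorname{osc}(f)^2+\sum_{\rm frames}\int_{CR\ge t_1\ge\dots\ge t_k\ge1}u(b(t))^2\varpi(b(t))\,dt .$$

Each domain of integration is covered by $O(\log^pR)$ boxes $\mathcal T=\prod_a[T_a,2T_a]$, where $CR\ge T_1\ge\dots\ge T_k\ge1$ are powers of two. Thus (8) follows if, for every frame and every such box,

$$\mathcal J(\mathcal T):=\int_{\mathcal T}u(b(t))^2\varpi(b(t))\,dt\lesssim R^\varepsilon(\log R)^2\,\mathcal E(f).\tag{9}$$

We prove (9) by induction on $k$. The case $k=0$ holds because $u(0)=0$.

*Choice of a ridge.* Let $S_a$ be the union of the supports of $g_1,\dots,g_a$. Put $\kappa_a=(\nu+1)|S_a|-a$, with $\kappa_0=0$, and let $a(r)$ be the number of indices with $T_a>r$. There is no cancellation within an orthant, so on $\mathcal T$ we have $|b(t)_j|\asymp T_a$ for $j\in S_a\setminus S_{a-1}$. Hence

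$$\varpi(b(t))\operatorname{vol}(\mathcal T)\asymp\mu(\mathcal T):=\prod_{a=1}^kT_a^{-(\kappa_a-\kappa_{a-1})}=\exp\Big(-\int_1^\infty\kappa_{a(r)}\frac{dr}r\Big).\tag{10}$$

Let $L=\operatorname{span}\mathcal K_{S_k}$, $d=\dim L$ and $\kappa_L=(\nu+1)|S_k|-d>0$. Let $l$ be the largest index below $k$ with $\kappa_l\le\kappa_L$. Since $d\ge k$,

$$\kappa_l\le\kappa_L\le\kappa_a\qquad\text{for }l<a\le k.\tag{11}$$

Let $b'(t)=\sum_{a\le l}t_ag_a$ and $\mathcal T'=\prod_{a\le l}[T_a,2T_a]$. By (10) and (11), $\mu(\mathcal T)\le\mu(\mathcal T')$. So, with $t$ uniform on $\mathcal T$,

$$\mathcal J(\mathcal T)\lesssim\mathcal J(\mathcal T')+\mu(\mathcal T)\,E\{u(b)-u(b')\}^2.\tag{12}$$

The first term is covered by the induction hypothesis.

*A path from $b$ to $b'$.* Choose a closed ball $O$ of $L$ inside the relative interior of $\mathcal K_{S_k}$, on which every coordinate in $S_k$ is nonzero and has the sign of the orthant. Such a ball exists near $\sum_ag_a$. For $w\in O$, $s\ge1$ and $x$ in the cone generated by the frame, we have $\rho(x+sw)\gtrsim s$. Consider the path

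$$b,\ \ b+w,\ \ b+2w,\ \ b+4w,\ \dots,\ b+T_{l+1}w,\ \ b'+T_{l+1}w,\ \dots,\ b'+2w,\ \ b'+w,\ \ b'.$$

Its first and last steps have bounded length, so (4) applies to them. Since $|b-b'|\lesssim T_{l+1}$, every other step joins $A$-linked points, for a fixed $A$. Also $\rho\lesssim R$ along the path. Let $\tilde G=G+\Gamma_A$, with $G$ from Lemma 4 and $A$ large enough. Then

$$\{u(b)-u(b')\}^2\lesssim R^\varepsilon\log R\sum_{s=1,2,4,\dots,T_{l+1}}\{\tilde G(b+sw)+\tilde G(b'+sw)\}.\tag{13}$$

*The path has no bottleneck.* Let $w$ be uniform on $O$ and independent of $t$. Let $X$ be either $b+sw$ or $b'+sw$. Put $a'(r)=a(r)$ in the first case and $a'(r)=\min\{a(r),l\}$ in the second, and let $i=a'(s)$. By linear independence of the frame, the density of $X$ on $L$ is at most a constant times

$$s^{-d}\prod_{a\le i}(s/T_a).$$

Moreover $X\in\mathcal K$, so

$$\pi(X)\asymp s^{-(\nu+1)(|S_k|-|S_i|)}\prod_{a\le i}T_a^{-(\nu+1)(|S_a|-|S_{a-1}|)}.$$

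The ratio of $\pi(X)$ to the density of $X$ is therefore at least a constant times

$$s^{-\kappa_L}\prod_{a\le i}(T_a/s)^{-(\kappa_a-\kappa_{a-1})}=\exp\Big(-\int_1^s\kappa_L\frac{dr}r-\int_s^\infty\kappa_{a'(r)}\frac{dr}r\Big).$$

For $r<s\le T_{l+1}$ we have $a(r)>l$, so $\kappa_L\le\kappa_{a(r)}$ by (11). For all $r$, (11) also gives $\kappa_{a'(r)}\le\kappa_{a(r)}$. The last display is thus at least $\mu(\mathcal T)$, and

$$\mu(\mathcal T)\,E\tilde G(X)\lesssim\int_L\tilde G\pi\lesssim\mathcal E(f).$$

Together with (12) and (13), this proves (9), and hence (8).

*The rate.* Suppose that $\operatorname{Var}_\pi(f)\le C_1\mathcal E(f)+C_2\operatorname{osc}(f)^2$ for all bounded $f$, with $C_1\ge1$. Note that $\mathcal E(P^tf)=\operatorname{Var}_\pi(P^tf)-\operatorname{Var}_\pi(P^{t+1}f)$, and that $P$ does not increase oscillation. Iterating gives

$$V_t\le e^{-t/C_1}+4C_2.\tag{14}$$

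Applying this to (8) with $R=2t^{1/(4\varepsilon)}$ gives $V_t\lesssim t^{-\nu/(4\varepsilon)}$. As $\varepsilon$ is arbitrary, Theorem 1 follows. ∎

For Corollary 1, the expected cost is finite by (2) and the bound $\pi(|\beta|>R)\lesssim1/R$. By the Markov property, the strong mixing coefficients of the stationary chain satisfy $\alpha(t)\le V_t^{1/2}$. Ibragimov (1962) proved the central limit theorem, with finite and possibly zero variance, under the conditions $E|f|^{2+\delta}<\infty$ and $\sum_t\alpha(t)^{\delta/(2+\delta)}<\infty$. Both hold here. ∎

### E. Proof of Theorem 2 and Corollary 2

*Part 1.* We show by induction on $|S|$ that $\mathcal J_S:=\int_{\mathbb R^S}u^2\pi\lesssim\mathcal E(f)$. By (5), the case $|S|=p$ gives $\operatorname{Var}_\pi(f)\lesssim\mathcal E(f)$. Since bounded functions are dense in $L^2(\pi)$, this is a spectral gap. The case $S=\emptyset$ holds because $u(0)=0$.

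For $x\in\mathbb R^S$, let $m(x)=\min_{j\in S}|x_j|$ and $D(x)=\min_iz_i^Tx$. Setting the smallest coordinate to zero, and using (4) and the induction hypothesis, gives

$$\int_{m(x)\le A}u^2\pi\le C_A\,\mathcal E(f)\qquad\text{for every }A.\tag{15}$$

If $\mathcal K_S=\{0\}$, then (15) and Lemma 5 complete the induction step. Otherwise (C) shows that $\mathbb R^S$ is a ridge, with $\rho=\max\{1,\min(D,m)\}$. Lemma 5 and (15) then give

$$\mathcal J_S\le C\int_\Omega u^2\pi+C_A\,\mathcal E(f),\qquad\Omega=\{x\in\mathbb R^S:D(x)\ge-A_1,\ m(x)>A\},\tag{16}$$

where $C$ and $A_1$ do not depend on $A$. We will map $\Omega$ to places of much larger posterior mass.

Put $D_+=D+A_1+1$ and $c_0=1/(2\max_{i,j}|z_{ij}|)$. For each $S'$ with $\mathcal K_{S'}\ne\{0\}$, fix $w_{S'}\in\mathbb R^{S'}$ with $z_i^Tw_{S'}\ge1$ for all $i$. There is $c_1>0$ such that every nonzero $x$ with $D(x)\ge-c_1|x|$ satisfies

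$$\mathcal K_{S'(x)}\ne\{0\},\qquad\text{where }S'(x)=\{j:|x_j|\ge c_1|x|\}.$$

Otherwise, unit counterexamples with $c_1\to0$ would have a subsequence converging to a unit vector of $\mathcal K$. The support of that vector would eventually lie in $S'(x)$, a contradiction.

Let $\lambda\ge2$, put $\eta=c_1/(2\lambda\max_{S'}|w_{S'}|)$, and choose $A\ge\max\{\lambda,\ A_1/c_1,\ 2(A_1+1)/\eta\}$. Define $\Psi:\Omega\to\mathbb R^S$ in three cases. The constant $c>0$ below does not depend on $\lambda$.

1. If $m\le c_0D$, divide the smallest coordinate by $\lambda$. Along this move $D$ stays above half its initial value, and $\rho(x)\asymp m(x)$. The Jacobian is $1/\lambda$, and $\pi(\Psi x)\ge c\lambda^{\nu+1}\pi(x)$.
2. If $m>c_0D$ and $D_+\le\eta|x|$, let $\Psi x=x+\lambda D_+(x)w_{S'(x)}$. Here $\rho(x)\asymp D_+(x)$. Every $z_i^Tx$ increases, and each coordinate changes by at most half its size, so $\pi(\Psi x)\ge c\pi(x)$. For fixed $S'$ and a fixed index $i$ attaining $D$, the map is affine with Jacobian $1+\lambda z_i^Tw_{S'}\ge\lambda$.
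3. If $m>c_0D$ and $D_+>\eta|x|$, let $\Psi x=x/\lambda$. Here $D\ge\eta|x|/2$, so $\rho(x)\ge c\eta|x|$. The Jacobian is $\lambda^{-|S|}$, and $\pi(\Psi x)\ge c\lambda^{(\nu+1)|S|}\pi(x)$.

In each case $x$ is linked to $\Psi x$, with a constant that depends on $\lambda$. The set $\Omega$ splits into a number of pieces that is bounded independently of $\lambda$. On each piece $\Psi$ is affine and injective, with

$$\pi(\Psi x)\,|\det\nabla\Psi|\ge c\lambda^{\min(\nu,1)}\pi(x).$$

Lemma 4 gives $u(x)^2\le2u(\Psi x)^2+2G(x)+2G(\Psi x)$. Changing variables on each piece,

$$\int_\Omega u^2\pi\le C\lambda^{-\min(\nu,1)}\mathcal J_S+C_\lambda\mathcal E(f).$$

Substitute this in (16) and take $\lambda$ large. Since $\mathcal J_S<\infty$, the induction is complete.

*Part 2.* For consecutive stationary draws $\beta,\beta'$, reversibility gives

$$\mathcal E(f)=E\operatorname{Var}\{f(\beta')\mid\beta\}\le2E\{f(\beta)-f(\beta')\}_+^2.\tag{17}$$

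By (C), there is a completely separating $w$ with no zero coordinate. Let $f(\beta)=\{1-|\beta-Rw|/(\delta'R)\}_+$, with $\delta'$ small and fixed. On $\mathbb B(Rw,2\delta'R)$ we have $|\nabla U|\lesssim1/R$. So $\operatorname{Var}_\pi(f)\asymp\pi(f>0)$ as $R\to\infty$.

By (2), an iteration starting in $\{f>0\}$ takes $o(R)$ steps. For bounded initial momentum, it therefore moves a distance $o(R)$. The momentum is independent of $\beta$, so (17) gives $\mathcal E(f)=o(\pi(f>0))$. Hence there is no spectral gap. ∎

For Corollary 2, note that Part 1 used the growth of the cap only to obtain (7). With a constant cap $M$, the proof of (7) remains valid whenever $\rho(x_0)\le M$, with constants independent of $M$. For the other balls, (7) holds trivially once $\operatorname{osc}(f)^2\mathbf 1\{\rho\ge M/2\}$ is added to $G_0$. The integral of this term against $\pi$ over $\mathbb R^S$ is $O(M^{-\nu})\operatorname{osc}(f)^2$. The same argument therefore yields $\operatorname{Var}_\pi(f)\lesssim\mathcal E(f)+M^{-\nu}\operatorname{osc}(f)^2$, and (14) applies. ∎

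### F. Proof of Theorem 3 and Corollary 3

Changing the sign of $\mathbf X_j$ if necessary, assume that $z_{ij}\ge0$ for all $i$. The likelihood is then nondecreasing in $\beta_j$, so $\pi(\beta_j>R)\asymp1/R$ for $R\ge1$. Also $-\partial_jU(\beta)\ge-2/\beta_j$ whenever $\beta_j>0$.

*Part 1.* Take $f(\beta)=\min\{1,(\beta_j/R-1)_+\}$, so that $\operatorname{Var}_\pi(f)\gtrsim1/R$ for large $R$. An iteration can decrease $f$ only if it starts with $\beta_j>R$. As long as the $j$th coordinate stays above $R/2$, its second differences are at least $-4h^2/R$. So, in both time directions,

$$\beta_j(m)\ge\beta_j(0)-h|m|\,|v_j|-2h^2m^2/R .$$

Let $\eta>0$ be small. If the cost is at most $\eta R$ and $|v_j|\le\eta^{-1/2}$, this bound holds throughout the block, and $f$ decreases by $O(\eta^{1/2})$. The event $|v_j|>\eta^{-1/2}$ is independent of $\beta$ and has probability at most $\eta$. By (17),

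$$\mathcal E(f)\le C\eta/R+2\Pr(\text{cost}>\eta R),$$

where $C$ does not depend on $\eta$. A spectral gap gives $\mathcal E(f)\ge c/R$. Fixing $\eta$ small, we obtain $\Pr(\text{cost}>\eta R)\ge c/(4R)$ for all large $R$. The expected cost is therefore infinite.

*Part 2.* Let $f=\mathbf 1\{\beta_j>b\}$ and $g_R=\min\{(\beta_j)_+,R\}$. With a bounded cap, $|\beta'-\beta|\le C(1+|v|)$, so $\langle g_R,(I-P)g_R\rangle$ is bounded in $R$. On the other hand, $\operatorname{Cov}_\pi(f,g_R)\to\infty$.

Let $\mu_f$ be the spectral measure of $f-\pi(f)$ under $P$. The Cauchy–Schwarz inequality gives

$$\operatorname{Cov}_\pi(f,g_R)^2\le\langle g_R,(I-P)g_R\rangle\int\frac{d\mu_f(\lambda)}{1-\lambda}.$$

The integral must be infinite. Hence so is the asymptotic variance $\int(1+\lambda)(1-\lambda)^{-1}d\mu_f(\lambda)$. ∎

In Corollary 3, the equivalence of the first two statements is Theorem 1 of Ghosh et al. (2018). If all posterior means exist, the cap $8+|\beta|$ has finite expected cost by (2) and gives a spectral gap by Theorem 2. If there is a solitary separator, Theorem 3 rules out the third statement. ∎

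## References

Albert, A. and Anderson, J. A. (1984). "On the Existence of Maximum Likelihood Estimates in Logistic Regression Models." *Biometrika*, 71: 1–10.

Andrieu, C., Lee, A., Power, S., and Wang, A. Q. (2022). "Comparison of Markov Chains via Weak Poincaré Inequalities with Application to Pseudo-Marginal MCMC." *The Annals of Statistics*, 50: 3592–3618.

Balasubramanian, K. (2026). "A Profile-Separation Framework for Quantitative Convergence of No-U-Turn Samplers." arXiv:2608.06336.

Betancourt, M. (2017). "A Conceptual Introduction to Hamiltonian Monte Carlo." arXiv:1701.02434.

Bou-Rabee, N. and Oberdörster, S. (2024). "Mixing of the No-U-Turn Sampler and the Geometry of Gaussian Concentration." arXiv:2410.06978.

Brešar, M. and Mijatović, A. (2026). "Diffeomorphic Markov Chain Monte Carlo: Fast Mixing for Heavy-Tailed Distributions." arXiv:2608.04284.

Durmus, A., Gruffaz, S., Kailas, M., Saksman, E., and Vihola, M. (2023). "On the Convergence of Dynamic Implementations of Hamiltonian Monte Carlo and No U-Turn Samplers." arXiv:2307.03460.

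Gelman, A., Jakulin, A., Pittau, M. G., and Su, Y.-S. (2008). "A Weakly Informative Default Prior Distribution for Logistic and Other Regression Models." *The Annals of Applied Statistics*, 2: 1360–1383.

Ghosh, J., Li, Y., and Mitra, R. (2018). "On the Use of Cauchy Prior Distributions for Bayesian Logistic Regression." *Bayesian Analysis*, 13: 359–383.

Grazzi, S., Liu, S., Roberts, G. O., and Yang, J. (2026). "Sub-Cauchy Sampling: Escaping the Dark Side of the Moon." arXiv:2601.11066.

Gruffaz, S., Kim, K., Guehtar, F., Duval-decaix, H., and Trautmann, P. (2026). "A Theoretical Comparison of No-U-Turn Sampler Variants: Necessary and Sufficient Convergence Conditions and Mixing Time Analysis under Gaussian Targets." arXiv:2603.18640.

Hoffman, A. J. (1952). "On Approximate Solutions of Systems of Linear Inequalities." *Journal of Research of the National Bureau of Standards*, 49: 263–265.

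Hoffman, M. D. and Gelman, A. (2014). "The No-U-Turn Sampler: Adaptively Setting Path Lengths in Hamiltonian Monte Carlo." *Journal of Machine Learning Research*, 15: 1593–1623.

Ibragimov, I. A. (1962). "Some Limit Theorems for Stationary Processes." *Theory of Probability and Its Applications*, 7: 349–382.

Johnson, L. T. and Geyer, C. J. (2012). "Variable Transformation to Obtain Geometric Ergodicity in the Random-Walk Metropolis Algorithm." *The Annals of Statistics*, 40: 3050–3076.

Karakuş, O. and Eyüpoğlu, C. (2026). "Posterior Tail Indices and the Existence of Posterior Moments in Binary Regression under Separation." arXiv:2612.22195.

Kipnis, C. and Varadhan, S. R. S. (1986). "Central Limit Theorem for Additive Functionals of Reversible Markov Processes and Applications to Simple Exclusions." *Communications in Mathematical Physics*, 104: 1–19.

Livingstone, S., Betancourt, M., Byrne, S., and Girolami, M. (2019). "On the Geometric Ergodicity of Hamiltonian Monte Carlo." *Bernoulli*, 25: 3109–3138.

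Moser, J. (1962). "On Invariant Curves of Area-Preserving Mappings of an Annulus." *Nachrichten der Akademie der Wissenschaften in Göttingen, II*, 1–20.

Röckner, M. and Wang, F.-Y. (2001). "Weak Poincaré Inequalities and $L^2$-Convergence Rates of Markov Semigroups." *Journal of Functional Analysis*, 185: 564–603.

Siegel, C. L. and Moser, J. K. (1971). *Lectures on Celestial Mechanics*. Springer.
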